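# Smooth Almost Global Prescribed-time Control for Perturbed Analytic Systems with Obstacle Avoidance: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when smooth, almost global prescribed-time control is possible for every deadline. The system is assumed to be analytic and control-affine, with independent inputs at the goal and with some smooth feedback that keeps it away from the obstacles. Suppose almost every state can be steered to the goal in every prescribed time by a bounded open-loop input. It is proved that, for each deadline, a single $C^\infty$ memoryless time-varying feedback then handles every bounded matched disturbance without knowing its bound. No trajectory collides before the deadline, and all trajectories that start outside a closed, disturbance-dependent set of Hausdorff codimension at least one reach the goal at the deadline with bounded input. The steering condition is also necessary. For analytic Euler-Lagrange systems whose passive joints rotate freely and whose obstacles restrict only the actuated joints, the hypotheses follow from a rank test at the goal. A planar arm of any number of rods, driven only at the shoulder, passes the test in the upright position. A cart-pole example shows that the codimension cannot be improved by continuous controllers, even with memory.

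## I. Introduction

A prescribed-time controller (PTC) brings a system to its goal at a deadline chosen by the user. It does so with a smooth feedback, hence without chattering, and it can remove matched disturbances of unknown size. PTCs are available for systems in normal form [2], strict-feedback-like systems [3], and chained nonholonomic systems [4]. Shakouri and Assadian [1] treat obstacles. For a fully actuated Euler-Lagrange system, they convert a stabilizing obstacle avoidance *infinite-time controller* (ITC) into a PTC by a mapping of time. A mapping of this kind is used for wheeled robots in [5], where convergence is almost global, as it is for navigation functions [6].

Each of these designs relies on a special structure, which many robots lack. An arm with failed motors or a multi-link balancing robot has a drift, is in general not feedback linearizable, and need not be locally controllable. A recent review [7] lists as open the problem of deciding which deadlines a given plant can meet. An obvious necessary condition is that the plant can meet the deadline in open loop, and criteria for this continue to be developed [8]. The question is whether anything more is needed.

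The known general passages from controllability to feedback do not answer it. Those of Clarke, Ledyaev, Sontag and Subbotin [9] and of Ancona and Bressan [10] give discontinuous laws. Coron's theorem [11] gives continuous time-varying finite-time stabilizers, but it is local and requires open-loop inputs that depend continuously on the initial state. Rifford [12] studies almost global asymptotic stabilization of driftless systems. None of these results gives exact arrival under disturbances of unknown size.

### A. Contribution of the paper

Consider an analytic control-affine system with independent inputs at the goal. Suppose it has a smooth obstacle avoidance ITC, which need not stabilize anything. Theorem 1 shows that it has a smooth, memoryless, disturbance-rejecting, almost global PTC for every deadline *if and only if* almost every state can be steered to the goal in open loop in every prescribed time. No normal form, relative degree, or continuous selection of inputs is required. For each disturbance, the exceptional initial states lie in a closed set of codimension at least one.

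Theorem 2 gives a test at a single point for analytic underactuated Euler-Lagrange systems with freely rotating passive joints and obstacles on the actuated joints. Proposition 2 shows that codimension one is optimal, even on a convex set of initial states that can all be steered in open loop.

The construction covers the state space by tubes ordered by priority. This idea comes from patchy feedbacks [10] and the composition of funnels [13], [14]. The main new step is Lemma 6: the switching between tubes can be smoothed while losing an arbitrarily small set of initial states, uniformly over a ball of disturbances. The states lost in one stage are given another chance in the next. The final approach follows a trajectory with controllable linearization, as in the return method [15].

### B. Notation

Smooth means $C^\infty$. The symbol $\|\cdot\|$ denotes the 2-norm, $\mathbb I_m$ the identity matrix, and $\mathbb T$ the circle. The state space carries a fixed Riemannian distance. Hausdorff dimension is written $\dim$. The Hausdorff content $\mathcal H^s_\infty(E)$ is the infimum of $\sum_i(\operatorname{diam}O_i)^s$ over countable open covers of $E$. It is subadditive, and it vanishes exactly when the Hausdorff measure $\mathcal H^s(E)$ does.

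## II. Preliminaries

This section states the problem, recalls some facts about open-loop inputs, and introduces the tubes from which the controller is built.

### A. Basic Formulations and Problem Statement

An Euler-Lagrange system with $n$ joints, of which the first $m$ are actuated, has the form

$$M(q)\ddot q+C(\dot q,q)\dot q+g(q)=\begin{bmatrix}\mathbb I_m\\0\end{bmatrix}(u+d(t)).\tag{1}$$

It is a special case of

$$\dot x=a(x)+G(x)(u+d(t)),\qquad x\in X,\quad u\in\mathbb R^m.\tag{2}$$

Here $X$ is a connected analytic manifold of dimension $N$, which represents the collision-free states. A solution that hits an obstacle ceases to exist in $X$. The goal is $x_d\in X$. Open-loop inputs and disturbances are bounded measurable functions of time. The *nominal* system has $d=0$, and *steering* always refers to nominal solutions in $X$.

**Assumption 1.** The field $a$ and the columns $G_1,\dots,G_m$ of $G$ are analytic, and $G(x_d)$ has rank $m$.

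**Assumption 2.** There is a smooth ITC $u=f(x)$ under which every nominal solution exists in $X$ for all $t\ge0$.

**Definition 1.** A smooth feedback on $I\times X$, where $I$ is an interval, is *safe* if, for every disturbance, every solution started at a time in $I$ exists at all later times in $I$.

A solution that ceases to exist eventually leaves every compact set. Safety is therefore preserved when a feedback is changed on a set that is compact over each compact time interval.

**Problem 1.** Given $\tau>0$, find a safe smooth feedback $u=h(t,x)$ on $[0,\tau)\times X$ with the following property. For every disturbance $d$ there is a closed set $E_d\subset X$ with $\dim E_d\le N-1$ such that $x(0)\notin E_d$ implies

$$\lim_{t\to\tau^-}x(t)=x_d,\qquad \sup_{t<\tau}\|h(t,x(t))\|<\infty .$$

The first lemma is a Lyapunov redesign based on a converse theorem for forward completeness (cf. [16]).

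**Lemma 1.** Under Assumption 2 there is a safe feedback $h_0$ on $[0,\tau]\times X$.

*Proof.* Let $\psi_s$ be the flow of $F=a+Gf$. Take a smooth proper function $\rho_0\ge0$, put $\rho=1+\rho_0+(F\rho_0)^2$, and define

$$S(t,x)=\int_0^{\tau+1-t}\rho(\psi_s x)\,ds .$$

Then $S\ge\int_0^1(\rho_0+|F\rho_0|)(\psi_sx)\,ds\ge\rho_0(x)$, and $\partial_tS+FS=-\rho\le0$. Under $h_0=f-(\partial_xS\,G)^T$ we have $\dot S\le\|d\|^2/4$, so each solution stays in a compact set. ∎

### B. Regular Inputs

A state is *strongly accessible* if the ideal generated by the $G_i$ in the Lie algebra generated by $a,G_1,\dots,G_m$ spans the tangent space there [17]. Let $\Sigma$ be the set of the other states. If $x_d\notin\Sigma$, then $\Sigma$ lies locally in the zero set of a nonzero analytic function, so $\dim\Sigma\le N-1$.

An input, together with its nominal solution, is *regular* if the linearization along that solution is controllable. Two standard facts will be used [15].

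- **(R1)** Regularity persists when the input is extended in time. It also persists when one end state is kept fixed and the input is perturbed slightly in $L^1$ within a fixed bound.
- **(R2)** If $u$ is regular, there are inputs $\varphi_1,\dots,\varphi_N$ such that the final state under $u+\sum\alpha_i\varphi_i$ has an invertible derivative in $\alpha$ at $0$. Hence regular inputs reach a whole neighborhood of the final state. The same holds in reversed time.

The following lemma is also known (cf. [18]).

**Lemma 2.** If $x\notin\Sigma$, there are regular inputs of arbitrarily short duration that start at $x$, and others that end at $x$.

*Proof.* The fields $\partial_t+a+Gc$, $c\in\mathbb R^m$, have full Lie rank at $(0,x)\in\mathbb R\times X$. Krener's construction [19, Ch. 8] gives $c_1,\dots,c_{N+1}$ and arbitrarily small positive durations at which the composition of the corresponding flows has rank $N+1$ as a function of the durations. With the total duration fixed, the rank is $N$.

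The derivative with respect to the $i$th switching instant is $G(c_i-c_{i+1})$, transported by the variational equation. These vectors belong to the reachable space of the linearization, so the input is regular. Reversing time gives the second claim. ∎

### C. Tube Strategy

**Definition 2.** A *$D$-tube* on $[t',t'']$ consists of a smooth function $r$ and a smooth feedback $k$ on $[t',t'']\times X$ such that $\{r\le1\}$ is compact, $\partial_xr\ne0$ on $\{r=1\}$, and

$$\partial_tr+\partial_xr\,[a+G(k+d)]<0\quad\text{on }\{r\le1\}\text{ for all }\|d\|\le D.\tag{3}$$

Its *mouth* is $\{x:r(t',x)<1/2\}$, and its *exit* is $\{x:r(t'',x)\le1\}$.

It suffices to define $r$ and $k$ near a compact sublevel set $\{r\le3\}$. Cutoffs then extend them without changing $\{r\le2\}$ or their values there.

**Lemma 3.** Suppose an input steers $y$ at time $t'$ into an open set $O$ at time $t''$. Then, for every $D$, there is a $D$-tube whose mouth contains $y$ and whose exit lies in $O$.

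*Proof.* By approximation the input $w$ can be taken smooth. Let $\psi_t$ be its flow from time $t'$. Using a chart centered at $y$, put

$$r=\frac{\|\psi_t^{-1}(x)\|^2}{\varepsilon^2}+\frac{t''-t}{4(t''-t')},\qquad k=w(t)-\Lambda(\partial_xr\,G)^T .$$

For small $\varepsilon$ the exit lies in $O$, and the compactness and gradient conditions hold. The left side of (3) is at most $-1/[4(t''-t')]+D^2/(4\Lambda)$, which is negative for large $\Lambda$. ∎

A tube is *inserted* into a safe feedback $h$, with width $\delta\in(0,1/2)$, by setting

$$h_\delta=h+\chi_\delta(r)(k-h).\tag{4}$$

The smooth function $\chi_\delta$ takes values in $[0,1]$, equals $1$ for $r\le1-\delta$, and vanishes for $r\ge1$. The feedback $h_\delta$ is safe. A solution that meets $\{r<1-\delta\}$ is said to be *caught*. If $\|d\|_\infty\le D$, then (3) keeps it in this set, so it ends in the exit.

Let $\mathcal D_D$ be the closed ball of radius $D$ in $L^\infty([0,\tau],\mathbb R^m)$. It is compact and metrizable in the weak-* topology. Since (2) is affine in $d$, solutions depend continuously on $(x(0),d)\in X\times\mathcal D_D$, uniformly on compact time intervals. For compact $K\subset X$ and $Z\subset K\times\mathcal D_D$, define

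$$Z^d=\{x_0:(x_0,d)\in Z\},\qquad \mathfrak m_s(Z)=\sup_d\mathcal H^s_\infty(Z^d).$$

**Lemma 4.** Let $Z_j\subset K\times\mathcal D_D$, and let $Z$ contain the limit of every convergent sequence $z_i\in Z_{j_i}$ with $j_i\to\infty$. Then $\limsup_j\mathfrak m_s(Z_j)\le\mathfrak m_s(Z)$.

*Proof.* Otherwise there are $\varepsilon>\mathfrak m_s(Z)$ and, along a subsequence, $d_j\to d$ with $\mathcal H^s_\infty(Z_j^{d_j})>\varepsilon$. Choose an open set $O\supset Z^d$ of content less than $\varepsilon$, and points $x_j\in Z_j^{d_j}\setminus O$. A limit point of $(x_j)$ lies in $Z^d\setminus O$, which is empty. ∎

## III. Main Results

Lemma 5 constructs the final approach to the goal, and Lemma 6 estimates what is lost when a tube is inserted. Theorem 1 combines them, and Theorem 2 specializes the result to Euler-Lagrange systems.

**Lemma 5 (Terminal funnel).** Let Assumption 1 hold and $x_d\notin\Sigma$. There are $T\in(0,\tau)$, a nominal solution $\bar x$ on $[T,\tau]$ with $\bar x(\tau)=x_d$, and smooth $r_*,k_*$ on $[T,\tau)\times X$ with the following properties.

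1. We have $r_*(t,\bar x(t))<1/2$. The set $\{r_*\le2\}$ is compact over compact time intervals, and its slices shrink to $x_d$ as $t\to\tau$.
2. For each $D$ there is $T_D\in(T,\tau)$ such that $(r_*,k_*)$ is a $D$-tube on every compact subinterval of $[T_D,\tau)$.
3. Along any perturbed solution under $u=k_*$ that stays in $\{r_*\le1\}$ until $\tau$, the input is bounded.

*Proof.* By Lemma 2 and (R1), some polynomial input $\bar u$ is regular along a solution $\bar x$ that ends at $x_d$ at time $\tau$. This solution is analytic. Work in an analytic chart at $x_d$, and write $\theta=\tau-t$. The time $T$ is chosen so that $\theta$ is as small as needed below. Let $A(t)$ and $B(t)=G(\bar x(t))$ be the matrices of the linearization, and let $\Phi$ be its transition matrix. The letter $c$ denotes positive constants independent of $t$ and $d$.

*Gramian bounds.* For $\eta\ne0$, the analytic function $s\mapsto B(s)^T\Phi(\tau,s)^T\eta$ is not identically zero. Hence, for some $j$, its Taylor polynomial of degree $j$ at $\tau$ depends injectively on $\eta$. Rescaling and the equivalence of norms on polynomials give

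$$\int_{\tau-\theta}^{\tau-\theta/2}\|B(s)^T\Phi(\tau,s)^T\eta\|^2ds\ge c^{-1}\theta^{p}\|\eta\|^2,\qquad p=2j+1,$$

because the squared Taylor remainder integrates to $O(\theta^{p+2})\|\eta\|^2$. Put $L=6p+2$ and define

$$W(t)=\int_t^\tau(\tau-s)^L\,\Phi(t,s)B(s)B(s)^T\Phi(t,s)^T ds,\qquad P=W^{-1},\qquad H=B^TPB .$$

Since $B(\tau)$ has rank $m$, the eigenvalues of both $P$ and $H$ lie between $c^{-1}\theta^{-L}$ and $c\,\theta^{-L-p}$. Moreover,

$$\dot P+A^TP+PA=\theta^LPBB^TP.\tag{5}$$

It follows that $\|\dot P\|+\|\dot H\|\le c\,\theta^{-L-2p}$ and $\|\tfrac{d}{dt}H^{-1}\|\le c\,\theta^{L-2p}$.

*The funnel.* With $e=x-\bar x(t)$ and $J=L+p+1$, define

$$\sigma=H^{-1}G(x)^TPe,\qquad v=-\theta^{-J}\sigma,\qquad k_*=\bar u+v,\qquad r_*=e^TPe+\theta.\tag{6}$$

On $\{r_*\le3\}$ we have $\|e\|\le c\,\theta^{L/2}$ and $\|Pe\|\le c\,\theta^{-(L+p)/2}$. This proves item 1.

The error satisfies $\dot e=Ae+R+G(x)(v+d)$ with $\|R\|\le c\|e\|^2$. By (5),

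$$\dot r_*=-1+\theta^L\|B^TPe\|^2+2e^TPR+2\sigma^TH(v+d).$$

Since $B^TPe=H\sigma+O(\|e\|\|Pe\|)$, the last three terms obey

$$\begin{aligned}\theta^L\|B^TPe\|^2&\le c\,\theta^{-p}\sigma^TH\sigma+c\,\theta^{L-p},\\ 2e^TPR&\le c\,\theta^{(L-p)/2},\\ 2\sigma^TH(v+d)&\le-\theta^{-J}\sigma^TH\sigma+\theta^Jd^THd .\end{aligned}$$

For small $\theta$ this gives $\dot r_*\le-1+c\,\theta(1+\|d\|^2)$. Also $\partial_xr_*=2e^TP\ne0$ on $\{r_*=1\}$. This proves item 2.

*The input.* Regard $\sigma$ as a function of $(t,e)$. The bounds above give

$$\partial_t\sigma=O(\theta^{-3p}\|e\|),\qquad \partial_e\sigma=H^{-1}B^TP+O(\theta^{-p}\|e\|),\qquad \|H^{-1}B^TP\|\le c\,\theta^{-p}.$$

Since $\|e\|\le c\,\theta^{3p+1}$ and $H^{-1}B^TPB=\mathbb I_m$, we obtain $\dot\sigma=(\mathbb I_m+O(\theta))(v+d)+O(\theta)$. Consequently

$$\theta^J\dot v=-(v+d)+O(\theta)(1+\|v\|+\|d\|).$$

Close enough to $\tau$, the norm $\|v\|$ therefore decreases whenever it exceeds $\|d\|_\infty+1$. This proves item 3. ∎

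For the next lemma, fix a safe feedback that acts on $[0,t']$. Fix also a safe feedback $h$ and a $D$-tube $(r,k)$ on $[t',t'']$. A pair $(x(0),d)\in K\times\mathcal D_D$ is *lost* in the insertion (4) if its solution under $h$ meets $\{r\le1\}$ while its solution under $h_\delta$ is not caught. The solution of any other pair is either caught or unchanged.

**Lemma 6 (Smooth insertion).** Let $Z_\delta$ be the set of lost pairs. For every $s>N-1$, we have $\mathfrak m_s(Z_\delta)\to0$ as $\delta\to0$.

*Proof.* Let $\phi^d_t(x_0)$ be the solution under $h$. For fixed $t$ and $d$, it is a $C^1$ local diffeomorphism in $x_0$.

*Step 1: grazing states have dimension at most $N-1$.* Fix $d$ and $b\in[t',t'']$, and let

$$\Gamma=\Big\{x_0:\min_{t\in[t',b]}r(t,\phi_t^d(x_0))=1\Big\}.$$

Take $x_0\in\Gamma$ and a minimizing time $t$. The function $F=r(t,\phi^d_t(\cdot))$ satisfies $F(x_0)=1$, $\nabla F(x_0)\ne0$, and $F\ge1$ on $\Gamma$. In a chart, choose a unit vector $\nu$ from a fixed countable dense set, within $1/4$ of $-\nabla F(x_0)/\|\nabla F(x_0)\|$. For some integer $i$,

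$$\nu^T(y-x_0)\le\tfrac12\|y-x_0\|\quad\text{for all }y\in\Gamma\text{ with }\|y-x_0\|<1/i .$$

Two points of $\Gamma$ with the same $(\nu,i)$ and at distance less than $1/i$ thus satisfy $|\nu^T(y-x_0)|\le\frac12\|y-x_0\|$. Such points form locally a Lipschitz graph over a subset of $\nu^\perp$. Hence $\dim\Gamma\le N-1$. The same bound holds for the union $\Gamma_d$ of these sets over rational $b$ and $b=t''$.

*Step 2: lost pairs accumulate only at grazing states.* Let $\delta_j\to0$ and $(x_{0j},d_j)\to(x_0,d)$ with $x_0\notin\Gamma_d$. By Lemma 4 and Step 1, it suffices to show that $(x_{0j},d_j)\notin Z_{\delta_j}$ for large $j$.

Let $x_j(\cdot)$ and $x(\cdot)$ be the solutions under $h$, so that $x_j\to x$ uniformly. Let $y_j$ be the solution of the $j$th pair under $h_{\delta_j}$. The claim is clear if $r(t,x(t))>1$ throughout, or if $r(t',x(t'))<1$.

Otherwise, let $t_0$ be the first time at which $r(t,x(t))=1$. Since $x_0\notin\Gamma_d$, we have $t_0<t''$, and

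$$r(t,x(t))<1\ \text{ at times }t>t_0\text{ arbitrarily close to }t_0.\tag{7}$$

Therefore the first time $s_j$ at which $x_j$ meets $\{r\le1\}$ tends to $t_0$. Up to that time $y_j=x_j$.

Use a chart at $x(t_0)$. The closed-loop fields are bounded there uniformly in $j$. For small $\eta$ and large $j$, both solutions thus stay as close as desired to $x(t_0)$ on $[s_j,t_0+\eta]$. Below, $o(1)$ denotes terms that are arbitrarily small for such $\eta$ and $j$. Put

$$\Delta=G(k-h),\qquad \gamma=(\partial_xr\,\Delta)(t_0,x(t_0)),\qquad \chi_j(t)=\chi_{\delta_j}(r(t,y_j(t))).$$

Suppose $\gamma\ge0$. Near $(t_0,x(t_0))$, the left side of (3) is at most some $-c<0$. Hence

$$\tfrac{d}{dt}r(t,y_j)\le-c-(1-\chi_j)(\gamma+o(1))\le-c/2 .$$

At time $t_0+\eta$ we then have $r\le1-c\eta/4$, so $y_j$ is caught for large $j$.

Suppose $\gamma<0$. The difference $z=y_j-x_j$ satisfies

$$\dot z=O(\|z\|)+\chi_j\Delta(t,y_j),\qquad z(s_j)=0 .$$

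Let $\Theta(t)=\int_{s_j}^t\chi_j$, which is nondecreasing. Gronwall's inequality gives $\|z\|=O(\Theta)$, and integrating again gives $z=\Theta\,[\Delta(t_0,x(t_0))+o(1)]$. Therefore

$$r(t,y_j)-r(t,x_j)=\Theta(t)(\gamma+o(1))\le0\quad\text{on }[s_j,t_0+\eta].$$

Evaluating at a fixed time in $(t_0,t_0+\eta)$ supplied by (7) shows that $y_j$ is caught for large $j$. ∎

**Theorem 1 (Existence of a PTC).** Under Assumptions 1 and 2, the following statements are equivalent.

1. For every $\tau>0$, almost every state can be steered to $x_d$ in time $\tau$.
2. The goal is strongly accessible and, for every $\tau>0$, a dense set of states can be steered to $x_d$ in time $\tau$.
3. Problem 1 has a solution for every $\tau>0$.

*Proof.* Item 3 implies item 1 by taking $d=0$.

Assume item 1, and suppose $x_d\in\Sigma$. By Nagano's theorem [19, Ch. 5], the orbits of a family of analytic fields are immersed submanifolds whose tangent spaces are spanned by the generated Lie algebra. The orbit of $\partial_t+a,G_1,\dots,G_m$ through $(\tau,x_d)$ thus has dimension at most $N$, and it contains the graph of every solution through that point. Its slice at $t=0$ has dimension at most $N-1$, contrary to item 1. Hence item 2 holds.

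Now assume item 2, fix $\tau$, and take the funnel of Lemma 5.

*Step 1: steering into the funnel.* Every $y\notin\Sigma$ can be steered to $x_d$ in any given time by a regular input. Indeed, by Lemma 2 and (R2), regular inputs of some shorter duration reach an open set. That set contains a state that can be steered to $x_d$ in the remaining time.

Given $t'<\tau$, apply this to $y=x_d$ to obtain a regular loop at $x_d$ on $[(t'+\tau)/2,\tau]$. Let $\mathcal E(b,\alpha)$ be its state at time $b$ under the perturbation in (R2). We have $\mathcal E(\tau,0)=\bar x(\tau)$. The implicit function theorem, with $b$ as a continuous parameter, solves $\mathcal E(b,\alpha)=\bar x(b)$ for all $b<\tau$ close to $\tau$. For such $b$, every $y\notin\Sigma$ at time $t'$ can be steered, through $x_d$, to $\bar x(b)$ at time $b$.

We can therefore choose $t_1<t_2<\cdots\to\tau$ with $t_l\ge T_l$ such that every $y\notin\Sigma$ at time $t_l$ can be steered, at time $t_{l+1}$, into

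$$O_l=\{x:r_*(t_{l+1},x)<1/2\}.$$

*Step 2: a background feedback.* Let $h_*=h_0+\chi_*(k_*-h_0)$, where $h_0$ comes from Lemma 1. The smooth cutoff $\chi_*$ is supported in $\{t>T,\ r_*<2\}$ and equals $1$ on $\{t\ge t_1,\ r_*\le1\}$. Then $h_*$ is safe. Set $h=h_*$ on $[0,t_1]$.

*Step 3: one stage.* Let $K_l$ be increasing compact sets whose interiors cover $X$. Suppose $h$ has been defined on $[0,t_l]$. Work with pairs in $K_l\times\mathcal D_l$, and put $s=N-1+1/l$ and $\varepsilon=2^{-l-2}$.

By Lemma 3, the mouths of countably many $l$-tubes on $[t_l,t_{l+1}]$, all with exits in $O_l$, cover $X\setminus\Sigma$. The pairs for which $x(t_l)$ misses the first $i$ mouths form a decreasing sequence of compact sets. On their intersection $x(t_l)\in\Sigma$, so each slice of the intersection has dimension at most $N-1$. By Lemma 4, finitely many mouths contain $x(t_l)$ for all pairs outside a set with $\mathfrak m_s<\varepsilon$.

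Starting from $h_*$, insert these tubes one after another. Use Lemma 6 to choose each width in turn, so that all the lost pairs together have $\mathfrak m_s<\varepsilon$. A solution that starts the stage in a mouth is caught when that tube is inserted, and so ends in $O_l$. Each later insertion leaves it unchanged, catches it, or loses it. In the first two cases it still ends in $O_l$.

Next insert the funnel $(r_*,k_*)$ itself. Choose its width $\delta_l$ smaller than its widths in the earlier stages, and so small that the lost pairs have $\mathfrak m_s<\varepsilon$. Call the resulting feedback $\tilde h$. Every solution that ended in $O_l$ met the funnel, so it is now caught or lost. Thus the pairs that violate

$$r_*(t_{l+1},x(t_{l+1}))<1-\delta_l\tag{8}$$

under $\tilde h$ have $\mathfrak m_s<3\varepsilon$.

Finally, on $[t_l,t_{l+1}]$ set

$$h=h_*+\beta(t)(\tilde h-h_*),$$

where $\beta$ is smooth, takes values in $[0,1]$, and vanishes near both ends. As $\beta\to1$ in $L^1$ and the pairs converge, the solutions converge to those under $\tilde h$. Violation of (8) is a closed condition. Lemma 4 therefore provides $\beta$ for which the pairs violating (8) have $\mathfrak m_s<2^{-l}$.

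*Step 4: conclusion.* The stages join smoothly, since $h=h_*$ near each $t_l$. The feedback $h$ is safe, since in each stage it differs from $h_*$ on a compact set. During stage $l$ it equals $k_*$ on $\{r_*\le1-\delta_l\}$.

Given $d$, let $E_d$ be the set of initial states that violate (8) for every $l\ge\|d\|_\infty$. This set is closed. If (8) holds for one such $l$, then $r_*$ decreases from $t_{l+1}$ on and the input remains $k_*$, because the later widths are smaller. By Lemma 5, $x(t)\to x_d$ and the input is bounded.

For compact $K$ and all large $l$, we have $\mathcal H_\infty^{N-1+1/l}(E_d\cap K)<2^{-l}$. The covers that give this bound have diameters less than one, so the bound also holds for every larger exponent. Hence $\mathcal H^s_\infty(E_d\cap K)=0$ for all $s>N-1$, and $\dim E_d\le N-1$. ∎

**Corollary 1 (Stability).** Suppose the assumptions and statements of Theorem 1 hold, and $x_d$ is an equilibrium for a constant input $u_d$, with controllable linearization. Then $h$ can be chosen so that, in addition, nominal solutions that start sufficiently close to $x_d$ at $t=0$ remain arbitrarily close to it on $[0,\tau)$ and converge to it.

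*Proof.* Take $\bar x\equiv x_d$ and $\bar u\equiv u_d$ in Lemma 5, and modify $h_0$ near $x_d$ so that $h_0(t,x_d)=u_d$. Then $x_d$ is a closed-loop equilibrium. Nearby solutions lie in $\{r_*<1/2\}$ from $t_1$ on. The slices of this set shrink to $x_d$, and continuous dependence covers any compact initial interval. ∎

For system (1), let $Y_1,\dots,Y_m$ be the first $m$ columns of $M^{-1}$. The *symmetric product* of two vector fields is $\langle Y:Y'\rangle=\nabla_YY'+\nabla_{Y'}Y$, where $\nabla$ is the Levi-Civita connection of $M$. Let $\operatorname{Sym}(q)$ be the span at $q$ of the $Y_i$ and their iterated symmetric products [20].

**Theorem 2 (Euler-Lagrange systems).** Let $Q=Q_a\times\mathbb T^{n-m}$, where the free space $Q_a$ of the actuated joints is any connected open subset of a product of lines and circles. Let $X=TQ$ and $x_d=(q_d,0)$. Suppose $M$ is analytic and positive definite, and $g$ is the gradient of an analytic potential $\Pi$. If

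$$\operatorname{Sym}(q_d)=\mathbb R^n,\tag{9}$$

then Problem 1 has a solution for system (1) for every $\tau>0$. If $g=0$, condition (9) is also necessary.

The open-loop part of the proof combines two classical devices: controllability through recurrence [19, Ch. 8], and the removal of lower-order forces by time scaling [15].

*Proof.* Choose a smooth $U$ on $Q_a$ such that $U$ and $U+\Pi$ are nonnegative and proper on $Q$. The ITC $u=-\nabla U$ conserves a proper energy, so Assumption 2 holds.

Call $q$ *full* if $\operatorname{Sym}(q)=\mathbb R^n$. By (9) and analyticity, the full configurations are open and dense. Write $Y^v=(0,Y(q))$ for the vertical lift. Then $[Y^v,[a,Y'^v]]=\langle Y:Y'\rangle^v$, and the position component of $[a,Y^v]$ is $-Y$ [20]. Hence all states over full configurations are strongly accessible, with or without $g$.

First set $g=0$, and let $q_0$ be full. Let $\mathcal P$ be the set reached from $(q_0,0)$ by regular inputs. It is nonempty and open. Both $\mathcal P$ and its closure $\overline{\mathcal P}$ are forward invariant under all inputs. We claim that $\overline{\mathcal P}=X$.

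The field $F=a-G\nabla U$ preserves the Liouville measure and a proper energy. By Poincaré's theorem, its recurrent points are dense in $\mathcal P$. The backward orbit of such a point lies in the closure of its forward orbit. So $\overline{\mathcal P}$ is invariant under the flow of $F$ in both directions. It is also invariant under the flows of $\pm G_i$, which are limits of short, strong inputs.

These fields have full Lie rank over full configurations. By Chow's theorem, $\overline{\mathcal P}$ contains a neighborhood of each of its points there. It therefore contains every fiber $T_qQ$ that it meets with $q$ full.

The set $\{q:T_qQ\subset\overline{\mathcal P}\}$ is thus nonempty, and it is closed. It is also open. Indeed, the geodesics issuing from one of its points show that $\overline{\mathcal P}$ meets all nearby fibers, and the full fibers are dense. This proves the claim.

By Lemma 2 and (R2), an open set of states can be steered to $(q_d,0)$. This set meets $\mathcal P$, so a regular input $w$, of some duration $S$, steers $(q_0,0)$ to $(q_d,0)$.

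Now restore $g$, and let $\dot q(0)$ be arbitrary. Substitute $q(t)=z(t/\lambda)$ and $u(t)=\lambda^{-2}\tilde w(t/\lambda)$ in the nominal system:

$$M(z)z''+C(z',z)z'+\lambda^2g(z)=\begin{bmatrix}\mathbb I_m\\0\end{bmatrix}\tilde w,\qquad z'(0)=\lambda\dot q(0).$$

At $\lambda=0$ this is the problem just solved. By (R2) and the implicit function theorem, some $\tilde w$ near $w$ reaches the goal for every small $\lambda>0$. Thus $(q_0,\dot q(0))$ can be steered to $x_d$ in every sufficiently short time $\lambda S$. The case $q_0=q_d$, $\dot q(0)=0$ provides loops of every short duration, and appending them gives every longer time. Item 2 of Theorem 1 follows.

If $g=0$, the vertical part of the accessibility distribution at $(q_d,0)$ is $\operatorname{Sym}(q_d)$ [20]. Necessity therefore follows from item 2 of Theorem 1. ∎

**Remark 1.** The bound on the input depends on $x(0)$ and $d$, and need not be uniform near $E_d$. As in [1] and [2], the gains diverge at the deadline and the state is measured exactly. Nothing is claimed after time $\tau$. The construction uses the nominal model. The terminal law (6) is explicit once $\bar x$ is chosen, but the number of tubes and their widths come from compactness arguments.

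## IV. Examples

The first example applies Theorem 2 to an arm with one motor. The second shows that the dimension bound in Problem 1 is optimal. Both use the identity $\langle\operatorname{grad}\phi:\operatorname{grad}\psi\rangle=\operatorname{grad}(\partial_q\phi\,M^{-1}\partial_q\psi^T)$, where $\operatorname{grad}\phi=M^{-1}\partial_q\phi^T$.

### A. Manipulator with one motor

Consider a planar arm of $n$ rods in a vertical plane. Each rod has a positive mass density along the segment between its ends. Only the shoulder is actuated, and it may be limited to any open interval around its upright angle. The other joints rotate freely.

**Proposition 1.** For every $n$ and $\tau>0$, Problem 1 has a solution for this arm, with the upright rest state as the goal.

*Proof.* Use absolute angles measured from the upright position. Then $M_{ij}=(M_0)_{ij}\cos(q_i-q_j)$, where $M_0=M(0)$. Let $w=Y_1(0)$ and $\Omega=\operatorname{diag}(w)$. The function $\mu=(M^{-1})_{11}$ has the expansion

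$$\mu(q)=\mu(0)+w_1q_1^2-q^T\Omega M_0\Omega q+O(\|q\|^4).$$

The field $\langle Y_1:Y_1\rangle=\operatorname{grad}\mu$ vanishes at $0$. Taking products with it shows that $\operatorname{Sym}(0)$ is invariant under $M_0^{-1}\operatorname{Hess}\mu(0)$, which is self-adjoint for $M_0$. If (9) fails, this operator has an eigenvector $\eta$ that is $M_0$-orthogonal to $w$. Then $\eta_1=0$, and $\eta$ is an eigenvector of $M_0^{-1}\Omega M_0\Omega$.

Let $\Xi=\operatorname{diag}(1,-1,1,\dots)$. We use four facts about oscillatory matrices [21]:

- A positive definite tridiagonal matrix with positive entries next to the diagonal is oscillatory.
- The product, in either order, of an oscillatory matrix and a nonsingular totally nonnegative matrix is oscillatory.
- If $A$ is oscillatory, so is $\Xi A^{-1}\Xi$.
- Every eigenvector of an oscillatory matrix has a nonzero first entry.

At $q=0$, let $y_j=\sum_{i\le j}l_i\dot q_i$ be the velocity of the tip of rod $j$, where the $l_i$ are the lengths and $y_0=0$. Twice the kinetic energy is

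$$\sum_j\int_0^1[(1-s)y_{j-1}+sy_j]^2dm_j(s)=y^TAy .$$

The matrix $A$ is as in the first fact, and the map $\dot q\mapsto y$ is nonsingular and totally nonnegative. So $M_0$ is oscillatory.

The velocity $\dot q=w$ corresponds to $y$ equal to the first column of $A^{-1}$ divided by $l_1$. By the cofactor formula, the entries of this column alternate strictly in sign. So do the entries $w_j=(y_j-y_{j-1})/l_j$, and hence $\Omega=\Xi|\Omega|$. Thus $\Xi\eta$ is an eigenvector of the oscillatory matrix $(\Xi M_0^{-1}\Xi)(|\Omega|M_0|\Omega|)$. This contradicts $\eta_1=0$. ∎

### B. Cart-pole on a finite track

A cart of mass $m_c$ at position $y\in(-\ell,\ell)$ carries a pendulum of unit length with a point mass $m_p$. The angle $\varphi$ is measured from the hanging position, and the goal is an upright rest state. The unactuated equation is

$$\ddot\varphi+\ddot y\cos\varphi+g_0\sin\varphi=0.\tag{10}$$

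Here $Y_1=\mu\,[1,-\cos\varphi]^T$ with $\mu=1/(m_c+m_p\sin^2\varphi)$. The space $\operatorname{Sym}$ contains the gradients of $y$, $\mu$, and $\mu\mu'\cos\varphi$, which span whenever $\cos\varphi\ne0$. By Theorem 2, Problem 1 is solvable for every $\tau$, with $\dim E_d\le3$. By its proof, *every* state with $\cos\varphi\ne0$ can be steered to the goal in every prescribed time.

The next result uses Ważewski's principle, which Polekhin [22] has applied to the stabilization of inverted pendulums.

**Proposition 2.** Let $\tau^2g_0\sinh(5\ell)<\ell$. Consider any controller, with or without memory, whose nominal solutions are unique and depend continuously on the initial state on compact intervals of existence. Then the initial states with $|\varphi|<\pi/2$ that fail to reach the goal at time $\tau$ have positive three-dimensional Hausdorff measure.

*Proof.* For $|\varphi|<\pi/2$, put $\xi=y+\operatorname{arsinh}(\tan\varphi)$. By (10),

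$$\ddot\xi=\sinh(\xi-y)\,(\dot\varphi^2\sec\varphi-g_0).$$

Let $\gamma=g_0\sinh(5\ell)$. Since $|y|<\ell$, we have $\ddot\xi\ge-\gamma$ for $\ell\le\xi\le4\ell$. The mirror inequality holds for $-4\ell\le\xi\le-\ell$.

Consider the initial states with $|\xi|<3\ell$. They form a convex set in the coordinates $(y,\dot y,\xi,\dot\xi)$. Let $A_\pm$ consist of those whose solution reaches $|\xi|=4\ell$ before time $\tau$ and does so first at $\xi=\pm4\ell$. While $|\xi|\le4\ell$, the pendulum stays a fixed distance below the horizontal. Every successful state therefore lies in $A_+\cup A_-$.

A solution from $A_+$ crosses $[3\ell,4\ell]$ in time less than $\tau$. So $\dot\xi\ge\ell/\tau$ at some instant of the crossing, and $\dot\xi\ge\ell/\tau-\gamma\tau>0$ on arrival. The arrival is transversal, and hence $A_+$ is open. The same holds for $A_-$.

Fix $(y,\dot y,\dot\xi)$ with $|\dot\xi|<\ell/(2\tau)$, and let $\xi(0)$ range over $[-2\ell,2\ell]$. If $\xi(0)=2\ell$, then

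$$\xi(t)\ge2\ell-\ell/2-\gamma\tau^2/2>\ell$$

until $\xi$ reaches $4\ell$. This endpoint is therefore not in $A_-$. Likewise, the other endpoint is not in $A_+$. The disjoint open sets $A_\pm$ cannot cover the segment, so it contains a failing state. The failing states thus project onto a set with nonempty interior in $\mathbb R^3$. ∎

## V. Conclusions

For analytic control-affine systems with independent inputs at the goal and a smooth obstacle avoidance ITC, almost global prescribed-time control for every deadline has been shown to be equivalent to open-loop steerability from almost every state in every time. Smoothness, absence of memory, bounded input, and rejection of unknown bounded matched disturbances together cost at most a closed set of codimension one for each disturbance. The cart-pole shows that this cost cannot be reduced in general. It remains open to characterize the systems for which the exceptional set can be made empty, and to bound the number of tubes needed for a given robot.
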